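\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\def \bE {\mathbb{E}}
\def \bP {\mathbb{P}}
\def \bR {\mathbb{R}}
\def \bS {\mathbb{S}}
\def \cK {\mathcal{K}}
\def \cL {\mathcal{L}}
\def \cO {\mathcal{O}}
\def \cT {\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Idim}{Idim}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Reproducible prediction with large-margin halfspaces\\ requires polynomial communication}
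\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bits the holder of a linear classifier and the holder of an input in $\bR^d$ must exchange in order to make a prediction that is correct outside a fixed margin and, on every input, is the same for most random seeds. Without the second requirement, a constant number of bits suffices. We prove that with it $\Omega(d^{2/3})$ bits are necessary, for any number of rounds. More precisely, every completion of the Gap Hamming matrix has randomized communication complexity $\Omega(d^{2/3})$, where the previous bound was $\Omega(\log\log d)$. The proof only uses distributions under which the classifier and the input are independent. For the corresponding complexity measure, an interactive analogue of the VC dimension, we construct a matching disambiguation, so that its exact order is $d^{2/3}$. As applications, we obtain lower bounds for reproducible estimation of test error, for multi-pass streaming algorithms and for parity decision trees.
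\end{abstract}

\section{Introduction}

Margin assumptions are a standard explanation of why linear classifiers can be learned and used in very high dimension. If the data lie on the unit sphere at distance at least $\gamma$ from a separating hyperplane, then a random projection to $\cO(\gamma^{-2})$ coordinates preserves each label with good probability \citep{arriaga2006}. In particular, a party who holds the classifier and a party who holds an input can find the label by exchanging a number of bits that does not depend on the dimension \citep{kremer1999}. This saving has a price: on inputs that violate the margin assumption, the prediction depends on the random seed. The cost of making randomized procedures reproducible has become an active subject in learning theory \citep{impagliazzo2022,chase2023}. A basic notion is pseudo-determinism \citep{gat2011}, which asks that every input have one answer that is returned with high probability.

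A pseudo-deterministic predictor assigns a label to every input, so it extends the halfspaces with margin to a total concept class. Such extensions are called disambiguations. \citet{alon2021} asked whether large-margin halfspaces have a disambiguation whose complexity is independent of the dimension $d$. The answer is now known to be negative for the sign-rank \citep{hatami2023,frick2026}, the Littlestone dimension \citep{blondal2025} and the VC dimension \citep{bourneuf2026}. Much less is known about communication. On the Boolean cube, margin classification is the Gap Hamming problem, and \citet{fang2025} asked whether some completion of it has constant randomized cost. \citet{blondal2025} ruled this out with a lower bound of $\Omega(\log\log d)$, and noted that the pseudo-deterministic cost of approximating the Hamming distance is widely believed to be large. To our knowledge, their bound is the best available. It is deduced from the Littlestone dimension, and such a deduction can give at most $\Omega(\log d)$. Polynomial bounds are known in two related settings. \citet{gavinsky2025} proved that completions of approximate majority need $\Omega(\sqrt d)$ randomized parity queries. Using lifting, \citet{goos2025} constructed a partial function of randomized cost $\cO(\log d)$ whose completions all have cost $d^{\Omega(1)}$.

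The aim of this paper is to prove a polynomial lower bound for margin classification itself. We show that, for every fixed $0<\gamma<1$, any Boolean function $f$ on $\{\pm1\}^d\times\{\pm1\}^d$ with
\[
f(x,y)=\sgn\ip{x}{y}\quad\text{whenever } |\ip{x}{y}|\ge\gamma d
\]
has randomized communication complexity $\Omega(d^{2/3})$. Hence pseudo-determinism can raise the cost of a problem from a constant to a polynomial. The bound carries over to estimating the error rate of a classifier and to streaming algorithms, and it improves the exponent for parity queries from $1/2$ to $2/3$.

We also determine the exact order in the usual statistical setting, where the input is drawn independently of the classifier. There, the cost of one-way protocols is characterized by the VC dimension \citep{kremer1999}. Our lower bound holds for the analogous measure defined by interactive protocols, and we construct a disambiguation that attains it up to a constant factor. For worst-case protocols, the exact exponent remains undetermined between $2/3$ and $1$.

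Section \ref{sec:pre} fixes the notation and the complexity measures. Section \ref{sec:main} presents the two main theorems and the inequality behind the lower bound. In section \ref{sec:app}, we apply them to halfspaces and to reproducible estimation. Section \ref{sec:discussion} discusses the relation with earlier techniques and what remains open. The deferred proofs are given in sections \ref{sec:lower}, \ref{sec:upper} and \ref{sec:coupling}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $[d]=\{1,\dots,d\}$ and $Q_d=\{\pm1\}^d$. The Euclidean norm is $|\cdot|$, the unit sphere of $\bR^d$ is $\bS^{d-1}$, and the Hamming distance on $Q_d$ is $\dist(x,y)=(d-\ip{x}{y})/2$. The function $\tanh$ acts on vectors coordinate by coordinate, and $\log$ is the natural logarithm. The letter $C$ denotes absolute constants that may change from line to line. Table \ref{symbols} lists the main symbols.

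\begin{table}[h]
\centering
\begin{tabular}{|c|c|}
\hline
Notation & Definition\\
\hline
$R(f)$ & Public-coin communication complexity with error $1/3$\\
\hline
$D^{\mu\times\nu}_\epsilon(f)$ & Deterministic cost with error $\epsilon$ under $\mu\times\nu$\\
\hline
$\Idim(f)$ & Interactive dimension, Eq.(\ref{Idim})\\
\hline
$\pi_a$ & Product measure on $Q_d$ with mean $\tanh a$, Eq.(\ref{tilt})\\
\hline
\end{tabular}
\caption{\label{symbols}Main symbols.}
\end{table}

\subsection{Margins and disambiguations}

Let $0<\gamma<1$. A \emph{$\gamma$-disambiguation} is a function $f:\bS^{d-1}\times\bS^{d-1}\to\{\pm1\}$ such that $f(x,y)=\sgn\ip{x}{y}$ whenever $|\ip{x}{y}|\ge\gamma$. We regard $x$ as the input and $y$ as the classifier, so that $\{f(\cdot,y)\}_y$ is a total concept class extending the halfspaces with margin $\gamma$. A \emph{$\gamma$-completion} is a function $f:Q_d\times Q_d\to\{\pm1\}$ such that $f(x,y)=\sgn\ip{x}{y}$ whenever $|\ip{x}{y}|\ge\gamma d$. Restricting a $\gamma$-disambiguation to $d^{-1/2}Q_d$ gives a $\gamma$-completion.

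\subsection{Protocols}

Alice holds $x$ and Bob holds $y$. The cost of a protocol is the largest number of bits that they exchange, and the number of rounds is not restricted. A \emph{rectangle} is a set of the form $A\times B$. A deterministic protocol of cost $k$ partitions the domain into at most $2^k$ rectangles, on each of which its output is constant.

For a two-valued function $f$, let $R(f)$ be the least cost of a public-coin protocol that outputs $f(x,y)$ with probability at least $2/3$ on every input. For finitely supported distributions $\mu$ and $\nu$, let $D^{\mu\times\nu}_\epsilon(f)$ be the least cost of a deterministic protocol that errs with probability at most $\epsilon$ under $\mu\times\nu$.

\begin{definition}[Interactive dimension]
The interactive dimension of $f$ is
\begin{equation}\label{Idim}
\Idim(f):=\sup_{\mu,\nu}\ \sup_{0<\epsilon\le1/4}\frac{D^{\mu\times\nu}_\epsilon(f)}{\log_2(1/\epsilon)}.
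\end{equation}
\end{definition}

The name comes from the one-way case. If Bob sends a single message and Alice then announces the answer, the right-hand side of (\ref{Idim}) is, for nonconstant $f$, of the same order as one plus the VC dimension of $\{f(\cdot,y)\}_y$ \citep{kremer1999,haussler1995}. By repeating a randomized protocol $\cO(\log(1/\epsilon))$ times, taking the majority and fixing the coins, we see that
\begin{equation}\label{amplify}
\Idim(f)\le C R(f).
\end{equation}

A randomized algorithm is \emph{pseudo-deterministic} if, for every input, there is one valid answer that it returns with probability at least $2/3$. Thus the pseudo-deterministic cost of margin classification is the minimum of $R(f)$ over all $\gamma$-disambiguations $f$.

\subsection{Sub-Gaussian vectors}

A random vector $X$ is \emph{$\kappa$-sub-Gaussian} if $\bE e^{\ip{h}{X}}\le e^{\kappa^2|h|^2/2}$ for all $h$. Such a vector has mean zero. The next lemma is a special case of a theorem of \citet{vanhandel2025}. For completeness, section \ref{sec:coupling} derives it from Talagrand's comparison theorem.

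\begin{lemma}\label{coupling}
There is an absolute constant $C_0$ such that every $\kappa$-sub-Gaussian vector $X$ with finitely many values can be coupled with a standard Gaussian vector $G$ so that $X=C_0\kappa\,\bE[G\mid X]$.
\end{lemma}

\section{Communication complexity of completions}\label{sec:main}

Our lower bound rests on the fact that a short conversation reveals little about the inner product of two independent vectors. For Gaussian vectors, the following lemma is an infinitesimal form of the inequality of \citet{hadar2019} for correlation estimation. We need it for sub-Gaussian vectors with dependent coordinates, and we give a direct proof.

\begin{lemma}\label{inner product}
Let $X,Y$ be independent $\kappa$-sub-Gaussian vectors in $\bR^d$ with finitely many values. Partition the range of $(X,Y)$ into at most $N$ rectangles, and let $T$ be the rectangle that contains $(X,Y)$. Then
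\[
\bE\Big[\big(\bE[\ip{X}{Y}\mid T]\big)^2\Big]\le 2(C_0\kappa)^4\log N.
\]
\end{lemma}

\begin{proof}
Take independent pairs $(X,G)$ and $(Y,G')$ as in Lemma \ref{coupling}. They remain independent given $T$, because $T$ is a rectangle. Let $m,S$ be the conditional mean and covariance of $G$ given $T$, and let $m',S'$ be those of $G'$. Then $\bE[\ip{X}{Y}\mid T]=(C_0\kappa)^2\ip{m}{m'}$.

Given $T=A\times B$, the law of $G$ has density at most $1/\bP(X\in A)$ with respect to the standard Gaussian measure. Its relative entropy is therefore at most $-\log\bP(X\in A)$. Among all laws with given mean and covariance, the Gaussian one minimizes this relative entropy. The same applies to $G'$. Writing $s_i,s_i'>0$ for the eigenvalues of $S,S'$ and $\varphi(s)=s-1-\log s\ge0$, we obtain
\begin{equation}\label{entropy}
|m|^2+|m'|^2+\sum_i\varphi(s_i)+\sum_i\varphi(s'_i)\le -2\log\bP(T=A\times B).
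\end{equation}

Since $G$ and $G'$ are independent, both unconditionally and given $T$,
\begin{align*}
0&=\bE\tr\big((GG^\top-I)(G'G'^\top-I)\big)\\
&=\bE\tr\big((mm^\top+S-I)(m'm'^\top+S'-I)\big)\\
&\ge\bE\Big[\ip{m}{m'}^2-|m|^2-|m'|^2+\tr\big((S-I)(S'-I)\big)\Big].
\end{align*}
The last trace equals $\sum_{i,j}p_{ij}(s_i-1)(s'_j-1)$, where the squared inner products $p_{ij}$ between two orthonormal eigenbases form a doubly stochastic matrix. The identity
\[
(s-1)(s'-1)=\varphi(ss')-\varphi(s)-\varphi(s')
\]
shows that this trace is at least $-\sum_i\varphi(s_i)-\sum_j\varphi(s_j')$. By (\ref{entropy}), $\bE\ip{m}{m'}^2$ is at most twice the entropy of $T$, and hence at most $2\log N$.
\end{proof}

Let us explain informally how the exponent $2/3$ arises. Suppose that a completion $f$ has cost $D$ and equals $-1$ on half of all pairs. Start from independent uniform inputs and gradually increase their correlation. By Lemma \ref{inner product}, the probability of the label $-1$ changes at rate $\cO(\sqrt D)$. Whenever it has dropped by a constant, we run the protocol and pass to a rectangle on which $f$ is almost always $-1$. This is possible because $f$ is total, and it costs $\cO(D)$ bits of entropy. After $\cO(\sqrt D)$ such steps the correlation exceeds $\gamma$, and there the label $-1$ has probability $e^{-\Omega(d)}$. Hence $D^{3/2}=\Omega(d)$.

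The difficulty is that conditioning on rectangles destroys the sub-Gaussian property on which the first step relies. We overcome it by replacing the iteration with a single minimization over rectangles and product measures. The minimizer turns out to be sub-Gaussian, and its second-order optimality condition gives the following theorem. The proof is in section \ref{sec:lower}.

\begin{theorem}[Lower bound]\label{lower}
For every $0<\gamma<1$ there exists $c_\gamma>0$ such that, for all $d$, every $\gamma$-completion $f$ on $Q_d\times Q_d$ satisfies
\[
\Idim(f)\ge c_\gamma d^{2/3}.
\]
\end{theorem}

The same count suggests a construction. We estimate the correlation from about $d^{1/3}$ successive samples of about $d^{2/3}$ coordinates each. Every sample is selected by a fixed hash of all the bits seen before it, and a later sample may overrule the earlier ones only if it passes a higher threshold. The details are in section \ref{sec:upper}.

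\begin{theorem}[Upper bound]\label{upper}
For every $0<\gamma<1$ and every $d$, there exists a $\gamma$-completion $f$ on $Q_d\times Q_d$ with
\[
\Idim(f)\le C\gamma^{-2}d^{2/3}.
\]
\end{theorem}

\begin{remark}
Theorem \ref{lower} allows $\gamma$ to be any constant below $1$, so the constrained pairs may be only those that agree, or disagree, in $99\%$ of the coordinates. For $\gamma\le1/2$ one can take $c_\gamma=c_{1/2}$.
\end{remark}

Combining Theorem \ref{lower} with (\ref{amplify}) gives the polynomial bound for Gap Hamming.

\begin{corollary}\label{randomized}
For fixed $0<\gamma<1$, every $\gamma$-completion $f$ on $Q_d\times Q_d$ satisfies $R(f)=\Omega(d^{2/3})$.
\end{corollary}

\section{Application to halfspaces and reproducible estimation}\label{sec:app}

\subsection{Optimal disambiguation of large-margin halfspaces}

If only pairs with $|\ip{x}{y}|\ge\gamma$ matter, Alice and Bob can find the label with $\cO(\gamma^{-2})$ bits, by comparing the sides on which $x$ and $y$ lie for shared random hyperplanes. The next theorem gives the cost of assigning a fixed label to the other pairs as well.

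\begin{theorem}\label{sphere}
Fix $0<\gamma<1$. Every pseudo-deterministic protocol for classification with margin $\gamma$ on $\bS^{d-1}$ has cost $\Omega(d^{2/3})$. Moreover,
\[
\inf\{\Idim(f): f \text{ is a $\gamma$-disambiguation on } \bS^{d-1}\times\bS^{d-1}\}=\Theta(d^{2/3}).
\]
\end{theorem}

\begin{proof}
Both lower bounds follow by restriction to $d^{-1/2}Q_d$. For the upper bound, draw independent standard Gaussian vectors $G_1,\dots,G_n$ and define $\psi(x)=(\sgn\ip{G_i}{x})_{i\le n}\in Q_n$, with $\sgn 0=1$. The expectation of $\ip{\psi(x)}{\psi(y)}/n$ is $\frac2\pi\arcsin\ip{x}{y}$. Symmetric differences of two halfspaces form a class of VC dimension $\cO(d)$. By uniform convergence \citep[Section 8.3]{vershynin2018}, for some $n\le Cd/\gamma^2$ and some choice of the $G_i$,
\[
\Big|\tfrac1n\ip{\psi(x)}{\psi(y)}-\tfrac2\pi\arcsin\ip{x}{y}\Big|\le\gamma/8,\qquad x,y\in\bS^{d-1}.
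\]
Let $f_0$ be the $(\gamma/2)$-completion on $Q_n\times Q_n$ from Theorem \ref{upper}. Since $2/\pi-1/8>1/2$, the function $f(x,y)=f_0(\psi(x),\psi(y))$ is a $\gamma$-disambiguation. Each player can apply $\psi$ alone, so $\Idim(f)\le\Idim(f_0)=\cO(d^{2/3})$.
\end{proof}

\subsection{Reproducible estimation}

Suppose that Alice knows the predictions of a classifier on $d$ test examples and Bob knows their labels. The test error is $\dist(x,y)/d$, and sampling estimates it to within $\alpha$ using $\cO(\alpha^{-2})$ bits. The first part of the next corollary shows that a reproducible estimate is expensive at every nontrivial accuracy. The second part concerns the streaming model of \citet{goldwasser2020}, and the third improves the bound $\Omega(\sqrt d)$ of \citet{gavinsky2025}.

\begin{corollary}
\begin{enumerate}
\item For fixed $0<\alpha<1/2$, every pseudo-deterministic protocol that estimates $\dist(x,y)$ on $Q_d\times Q_d$ to within $\alpha d$ has cost $\Omega(d^{2/3})$.
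\item If a pseudo-deterministic algorithm with $p$ passes and $s$ bits of memory estimates the number of distinct elements, or the second frequency moment, of streams of $2d$ items from a universe of size $2d$ with relative error $1/5$, then $ps=\Omega(d^{2/3})$.
\item Every Boolean function on $\{0,1\}^d$ that agrees with majority on strings of weight at most $d/3$ or at least $2d/3$ has randomized parity query complexity $\Omega(d^{2/3})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $F(x,y)$ be the estimate that is returned with probability at least $2/3$. Set $f(x,y)=1$ if $F(x,y)<d/2$ and $f(x,y)=-1$ otherwise. This is a $\gamma$-completion for any $\gamma\in(2\alpha,1)$, and a player who knows the estimate can announce $f$ with one bit. Corollary \ref{randomized} gives the first claim.

For the second, Alice contributes the items $(i,x_i)$ and Bob the items $(i,y_i)$, $i\in[d]$. The two statistics equal $d+\dist(x,y)$ and $4d-2\dist(x,y)$. Either estimate determines $\dist(x,y)$ to within $2d/5$, and the players can simulate the algorithm with $2ps$ bits.

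For the third, apply the function to the string $(1_{x_i\ne y_i})_{i\le d}$. Up to renaming the outputs, this is a $(1/3)$-completion, and each parity query can be answered with two bits of communication.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the dimension-free cost of randomized margin classification cannot be retained by a reproducible predictor, even with unlimited interaction. Lower bounds on the VC or Littlestone dimension of a disambiguation, such as those of \citet{blondal2025} and \citet{bourneuf2026}, do not imply this. Indeed, the class of all Boolean functions on $d$ points has both dimensions equal to $d$, and it can be evaluated with $\lceil\log_2d\rceil+1$ bits.

Several ingredients have precedents. The strategy of alternating a small shift of the input distribution with a restriction to a nearly monochromatic set is due to \citet{gavinsky2025}, and \citet{goos2025} carried it to communication by lifting. We use no gadget, and we obtain the regularity needed for the shift from an extremal choice. Our second variation is modeled on the stochastic localization of \citet{eldan2013}, with the same noise driving both players. The upper bound uses the sparsification argument of \citet{newman1991} and a leave-one-out argument in the style of \citet{haussler1994}.

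We do not know whether some completion satisfies $R(f)=o(d)$. The protocols in Theorem \ref{upper} depend on the input distribution, so they give no worst-case upper bound. That theorem does show that a larger exponent in Corollary \ref{randomized} cannot be obtained from (\ref{amplify}). It is natural to look for hard distributions under which the classifier and the input are strongly dependent.

\section{Proof of Theorem \ref{lower}}\label{sec:lower}

We prove a slightly stronger, one-sided statement.

\begin{proposition}\label{one-sided}
Let $g:Q_d\times Q_d\to\{0,1\}$ equal $1$ whenever $\ip{x}{y}\ge\gamma d$, and equal $0$ on at least half of all pairs. Then $\Idim(g)\ge c_\gamma d^{2/3}$.
\end{proposition}

If a completion $f$ equals $-1$ on at least half of all pairs, we let $g$ be the indicator of $f(x,y)=1$. Otherwise we let $g$ be the indicator of $f(x,-y)=-1$. In both cases $g$ satisfies the assumptions and $\Idim(g)=\Idim(f)$, so Theorem \ref{lower} follows.

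To prove the proposition, we fix the constants
\[
\theta=\frac{1-\gamma}{4},\qquad M=\frac{10}{\theta^2},\qquad \eta=\frac{e^{-M}}{8M^2}.
\]
Since $g$ is not constant, some row or column contains both values. The uniform distribution on two such entries shows that $\Idim(g)\ge1/2$. It therefore suffices to prove the bound for $D:=\max\{1,\Idim(g)\}$. We put $\Lambda=48D$ and assume that
\begin{equation}\label{assumption}
\theta^2d\ge1\quad\text{and}\quad\Lambda\le2\eta d,
\end{equation}
because otherwise the bound holds with a suitable $c_\gamma$. By the definition of $\Idim$, we have the following property.
\begin{quote}
$(\ast)$ For every product distribution and every integer $j\ge1$, there is a $\{0,1\}$-valued function $g_j$ that differs from $g$ with probability at most $4^{-j}$ and is constant on each part of a partition into at most $4^{Dj}$ rectangles.
\end{quote}
The proof has three parts. We choose an extremal rectangle, show that the distributions on it are sub-Gaussian, and then compare the second-order optimality condition with Lemma \ref{inner product}.

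\subsection{An extremal rectangle}

For $a\in\bR^d$, define the product measure
\begin{equation}\label{tilt}
\pi_a(x)=\prod_{i=1}^d\frac{e^{a_ix_i}}{2\cosh a_i},\qquad x\in Q_d,
\end{equation}
whose mean is $\tanh a$. Let
\[
s(a)=\frac{|\tanh a|^2}{d}\in[0,1),\qquad w(a)=\eta e^{Ms(a)}\in\Big[\eta,\frac1{8M^2}\Big],
\]
and note that $w(a)\le\theta^2$. We use the penalty
\[
P(a,b)=|a-b|^2+P_0(a),\qquad P_0(a)=\eta\sum_{i=1}^d\log\cosh a_i-d\,w(a).
\]
For nonempty $A,B\subseteq Q_d$ and $a,b\in\bR^d$, let $q=q(A,B,a,b)$ be the probability that $g=1$ under $\pi_a(\cdot\mid A)\times\pi_b(\cdot\mid B)$. We call $(A,B,a,b)$ \emph{admissible} if $q\le1/2$, and we minimize
\[
J(A,B,a,b)=-\log\pi_a(A)-\log\pi_b(B)+\Lambda q+P(a,b)
\]
over admissible tuples.

The tuple $(Q_d,Q_d,0,0)$ is admissible, and its value is at most $\Lambda/2-\eta d\le0$. There are finitely many pairs $(A,B)$. For each of them $q$ and $J$ are smooth in $(a,b)$, and $J\ge P\to\infty$ as $|a|+|b|\to\infty$. Hence a minimizer exists. From now on, $(A,B,a,b)$ denotes a minimizer, and $q$, $s$, $w$ denote the values there. Since $J\le0$,
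\begin{equation}\label{budget}
-\log\pi_a(A)-\log\pi_b(B)+|a-b|^2\le wd.
\end{equation}
We write $u=\tanh a$ and $v=\tanh b$. Let $X\sim\mu:=\pi_a(\cdot\mid A)$ and $Y\sim\nu:=\pi_b(\cdot\mid B)$ be independent, with means $m$ and $m'$.

The first lemma is the only place where the margin is used.

\begin{lemma}\label{not frozen}
The minimizer satisfies $s<1-\theta$.
\end{lemma}

\begin{proof}
Suppose that $s\ge1-\theta$. Since $\tanh$ is $1$-Lipschitz, (\ref{budget}) gives
\[
\ip{u}{v}\ge sd-\sqrt d\,|a-b|\ge(1-2\theta)d=\gamma d+2\theta d.
\]
Under the unconditioned measure $\pi_a\times\pi_b$, the inner product is a sum of $d$ independent signs with mean $\ip{u}{v}$. By Hoeffding's inequality, the event $g=0$ has probability at most $e^{-2\theta^2d}$. On the other hand, its probability is at least $\frac12\pi_a(A)\pi_b(B)\ge\frac12e^{-\theta^2d}$. This contradicts (\ref{assumption}).
\end{proof}

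Next we show that the constraint $q\le1/2$ is not active.

\begin{lemma}\label{interior}
The minimizer satisfies $q\le1/4$.
\end{lemma}

\begin{proof}
Apply $(\ast)$ to $\mu\times\nu$ with $j=3$. The rectangles on which $g_3=0$ have total measure at least $1/2-1/64$. Among them, those on which $g=1$ has conditional probability greater than $1/8$ have total measure at most $1/8$. Those of measure less than $64^{-D}/4$ have total measure at most $1/4$. Hence there is a rectangle $A'\times B'\subseteq A\times B$ with $\mu(A')\nu(B')\ge64^{-D}/4$ and $q(A',B',a,b)\le1/8$. This tuple is admissible, so minimality gives
\[
\Lambda q\le\Lambda/8+D\log64+\log4\le\Lambda/8+6D=\Lambda/4.\qedhere
\]
\end{proof}

\subsection{Regularity of the minimizer}

No row or column of the extremal rectangle contains many more ones than the average.

\begin{lemma}\label{rows}
For all $x\in A$ and $y\in B$, we have $\bE g(x,Y)\le q+1/\Lambda$ and $\bE g(X,y)\le q+1/\Lambda$.
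\end{lemma}

\begin{proof}
Suppose that $\bE g(x,Y)>q+1/\Lambda$, and let $\beta=\mu(x)$. Then $0<\beta<1$, since $q$ is the $\mu$-average of $\bE g(\cdot,Y)$. Deleting $x$ from $A$ increases $-\log\pi_a(A)$ by $-\log(1-\beta)\le\beta/(1-\beta)$. It decreases $\Lambda q$ by
\[
\frac{\beta}{1-\beta}\,\Lambda\big(\bE g(x,Y)-q\big)>\frac{\beta}{1-\beta}.
\]
The new tuple is admissible and has a smaller value, which is impossible. The proof for $y$ is the same.
\end{proof}

Consequently, we may move $a$ arbitrarily far without losing admissibility. This turns minimality into a bound on the Laplace transform.

\begin{lemma}\label{sub-Gaussian}
The vectors $X-m$ and $Y-m'$ are $\kappa$-sub-Gaussian for an absolute constant $\kappa$.
\end{lemma}

\begin{proof}
Since $(\log\cosh)''\le1$ and $|(\tanh^2)''|\le2$, the Hessian of $P$ with respect to $a$ is everywhere at most $(2+\eta+2M\sup w)I\preceq3I$. Here we dropped the negative semidefinite term that arises from differentiating the exponential in $w$ twice.

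Let $h\in\bR^d$. The number $q(A,B,a+h,b)$ is an average of $\bE g(x,Y)$ over $x\in A$. By Lemmas \ref{interior} and \ref{rows}, it is at most $q+1/\Lambda\le1/2$. Thus $(A,B,a+h,b)$ is admissible, and minimality yields
\[
\log\frac{\pi_{a+h}(A)}{\pi_a(A)}\le1+P(a+h,b)-P(a,b)\le1+\ip{\nabla_aP}{h}+\tfrac32|h|^2.
\]
It follows that
\[
\log\bE e^{\ip{h}{X}}=\log\frac{\pi_{a+h}(A)}{\pi_a(A)}+\sum_{i=1}^d\log\frac{\cosh(a_i+h_i)}{\cosh a_i}\le1+\ip{z}{h}+2|h|^2,
\]
where $z=u+\nabla_aP$. By Markov's inequality, $\bP(|\ip{\xi}{X-z}|\ge t)\le2e^{1-t^2/8}$ for every unit vector $\xi$ and every $t>0$. Centering changes a Gaussian tail bound only by absolute constants, and for a centered variable such a bound is equivalent to a bound on the Laplace transform \citep[Sections 2.5 and 2.6]{vershynin2018}. This proves the claim for $X$. The Hessian of $P$ with respect to $b$ is $2I$, so the same argument applies to $Y$.
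\end{proof}

We can now bound the rate at which $q$ responds to correlating the inputs.

\begin{lemma}\label{drift}
The quantity $\Gamma:=\bE[g(X,Y)\ip{X-m}{Y-m'}]$ satisfies $|\Gamma|\le C\sqrt D$.
\end{lemma}

\begin{proof}
Take the functions $g_j$ from $(\ast)$ for $\mu\times\nu$, and let $g_0=0$. In $L^2(\mu\times\nu)$ we have $g=\sum_{j\ge1}(g_j-g_{j-1})$ and $\|g_j-g_{j-1}\|_2\le3\cdot2^{-j}$. The function $g_j-g_{j-1}$ is constant on each part of a partition into at most $16^{Dj}$ rectangles. We condition on this partition and apply the Cauchy--Schwarz inequality. By Lemmas \ref{inner product} and \ref{sub-Gaussian},
\[
|\Gamma|\le\sum_{j\ge1}3\cdot2^{-j}(C_0\kappa)^2\sqrt{2Dj\log16}\le C\sqrt D.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{one-sided}}

Keep $A$ and $B$ fixed. By Lemma \ref{interior}, $(a,b)$ is an unconstrained local minimum of $J$. Hence $\nabla J=0$ and
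\begin{equation}\label{second order}
\sum_{i=1}^d(\partial_{a_i}+\partial_{b_i})^2J\ge0.
\end{equation}
We compute the terms of this sum. From (\ref{tilt}) and $X_i^2=1$,
\[
\partial_{a_i}\big(-\log\pi_a(A)\big)=u_i-m_i,\qquad\partial_{a_i}^2\big(-\log\pi_a(A)\big)=m_i^2-u_i^2.
\]
Writing $g$ for $g(X,Y)$, the derivatives of $q$ are
\begin{align*}
r_i:=\partial_{a_i}q&=\bE[(g-q)(X_i-m_i)],\\
\partial_{a_i}^2q&=\bE[(g-q)(X_i-m_i)^2]=-2m_ir_i,\\
\partial_{a_i}\partial_{b_i}q&=\bE[g\,(X_i-m_i)(Y_i-m'_i)].
\end{align*}
The condition $\nabla_aJ=0$ reads $m-\Lambda r=u+\nabla_aP$. Therefore
\begin{align*}
\sum_i\partial_{a_i}^2(J-P)&=|m|^2-2\Lambda\ip{m}{r}-|u|^2\\
&\le|m-\Lambda r|^2-|u|^2=2\ip{u}{\nabla_aP}+|\nabla_aP|^2.
\end{align*}
The same inequality holds with $b,v$ in place of $a,u$. The mixed derivatives of $J-P$ contribute $2\Lambda\Gamma$ to (\ref{second order}), and $\partial_{a_i}+\partial_{b_i}$ annihilates $|a-b|^2$. Define the operator $\cL=\sum_i(\partial_{a_i}^2+2u_i\partial_{a_i})$. Since $\nabla_aP=2(a-b)+\nabla P_0$ and $\nabla_bP=-2(a-b)$, inequality (\ref{second order}) gives
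\begin{equation}\label{master}
0\le2\Lambda\Gamma+\cL P_0+4\ip{u-v}{a-b}+|\nabla_aP|^2+|\nabla_bP|^2.
\end{equation}

It remains to estimate the last four terms. Direct differentiation shows that
\[
\cL\log\cosh a_i=1+u_i^2\le2,\qquad\cL\tanh^2a_i=2(1-u_i^2)^2.
\]
By the convexity of the exponential, the Cauchy--Schwarz inequality and Lemma \ref{not frozen},
\[
d\,\cL w\ge2Mw\sum_i(1-u_i^2)^2\ge2M(1-s)^2wd\ge20wd.
\]
As $\eta\le w$, we get $\cL P_0\le-18wd$. By (\ref{budget}), $4\ip{u-v}{a-b}\le4|a-b|^2\le4wd$. Finally, $\partial_{a_i}P_0=\eta u_i-2Mwu_i(1-u_i^2)$ has absolute value at most $2Mw$, so
\[
|\nabla_aP|^2+|\nabla_bP|^2\le12|a-b|^2+2|\nabla P_0|^2\le12wd+8M^2w^2d\le13wd.
\]
Substituting these estimates in (\ref{master}) and using Lemma \ref{drift}, we conclude that
\[
\eta d\le wd\le2\Lambda\Gamma\le CD^{3/2}.
\]
Since $\eta$ depends only on $\gamma$, the proposition is proved.

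\section{Proof of Theorem \ref{upper}}\label{sec:upper}

Put $L=\lceil d^{1/3}\rceil$, $\delta=\gamma/(L+1)$ and $k=\lceil96/\delta^2\rceil$. Partition $[d]$ into blocks $I_1,\dots,I_L$ of size at most $\lceil d/L\rceil$. We first define a family of completions indexed by a hash function. We then choose the hash function, and finally describe the protocols.

\subsection{The completion}

For $z\in Q_d$ and a sequence $S\in[d]^k$, let $\bar z$ be the average of all coordinates of $z$, and let $\bar z_S$ be the average along $S$.

\begin{lemma}\label{sampler}
There is a list of $N_0=4d\cdot16^L$ sequences in $[d]^k$ such that, for every $z\in Q_d$ and $r\in[L]$, at most a $4^{-r}$ fraction of the sequences $S$ in the list satisfy $|\bar z_S-\bar z|\ge r\delta/4$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a uniformly random $S$ satisfies the inequality with probability at most $2e^{-3r^2}\le4^{-r}/2$. Choose the members of the list independently. For fixed $z$ and $r$, the fraction exceeds its mean by $4^{-L}/2$ with probability at most $e^{-2d}$. Since $2^dLe^{-2d}<1$, a suitable list exists.
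\end{proof}

We call an index of this list a \emph{seed}. It can be written with $\cO(L)$ bits. A \emph{history} of length $j$ records, for each stage $i\le j$, a seed and the values of two vectors of $Q_d$ on the block $I_i$ and on the sequence named by that seed. These coordinates are said to be \emph{revealed}. Let $H$ be a function that assigns a seed to each history of length less than $L$.

Given $(x,y)$, we start from the empty history $\tau_0$. At stage $j=1,\dots,L$, we take the seed $H(\tau_{j-1})$, with sequence $S_j$, and append it to $\tau_{j-1}$ together with the values of $x$ and $y$ on $I_j$ and $S_j$. This gives $\tau_j$. Note that $\tau_L$ determines $x$ and $y$. With $z=(x_iy_i)_{i\le d}$, let
\[
s_j=\bar z_{S_j}\quad(j\le L),\qquad s_{L+1}=\bar z=\ip{x}{y}/d.
\]
Define the provisional labels by $f_0=1$ and
\[
f_j=\begin{cases}\sgn s_j,&|s_j|\ge j\delta,\\ f_{j-1},&\text{otherwise,}\end{cases}\qquad j=1,\dots,L+1,
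\]
and set $f(x,y)=f_{L+1}$. Since $(L+1)\delta=\gamma$, this is a $\gamma$-completion for every $H$.

The next lemma shows that the label settles soon after the seeds become random.

\begin{lemma}\label{settle}
Fix $(x,y)$ and its history $\tau_{j_0}$, and let $t\ge1$ be an integer with $j_0+t\le L$. If the seeds of the stages after $j_0$ are independent and uniform, then $\bP(f_{j_0+t}\ne f_{L+1})\le2^{-t}$.
\end{lemma}

\begin{proof}
By Lemma \ref{sampler}, except with probability $\sum_{r\ge1}4^{-\max\{r,t\}}=(t+\frac13)4^{-t}\le2^{-t}$, we have
\begin{equation}\label{accurate}
|s_{j_0+r}-\bar z|<\max\{r,t\}\,\delta/4,\qquad1\le r\le L+1-j_0.
\end{equation}
Assume (\ref{accurate}), and suppose that the label changes at a stage $i=j_0+r$ with $r>t$. With $\sigma=f_{i-1}$, this means that $\sigma s_i\le-i\delta$.

There is a stage $l$ with $j_0<l<i$ and $\sigma s_l>-(j_0+1)\delta$. Indeed, if $f_{j_0+1}=\sigma$, we can take $l=j_0+1$. Otherwise the label changed to $\sigma$ at some stage $l$ between $j_0+1$ and $i$, and then $\sigma s_l>0$. Hence $|s_i-s_l|>(r-1)\delta\ge r\delta/2$. But (\ref{accurate}) gives $|s_i-s_l|<r\delta/2$, a contradiction.
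\end{proof}

\subsection{Choice of the hash function}

Let $t\in[L]$ and $N=N_t=2d\cdot4^t$. Consider two lists $x^1,\dots,x^N$ and $y^1,\dots,y^N$ in $Q_d$, with repetitions allowed. We say that a history \emph{isolates} the index pair $(\alpha,\beta)$ if $\alpha$ is the only index for which $x^\alpha$ agrees with the recorded values of the first vector, and $\beta$ is the only index for which $y^\beta$ agrees with those of the second.

Let $j_0=j_0(\alpha,\beta)$ be the first stage at which the history of $(x^\alpha,y^\beta)$ isolates $(\alpha,\beta)$, with $j_0=\infty$ if there is none. We call $(\alpha,\beta)$ \emph{bad} if $j_0+t\le L$ and $f_{j_0+t}\ne f_{L+1}$ on the input $(x^\alpha,y^\beta)$.

\begin{lemma}\label{hash}
There exists $H$ such that, for every $t\in[L]$ and every two lists of length $N_t$, at most a $2^{1-t}$ fraction of the index pairs are bad.
\end{lemma}

\begin{proof}
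Choose the values of $H$ independently and uniformly, and fix $t$ and the two lists. Whether a given history isolates a pair does not depend on $H$, and each history isolates at most one pair. Condition on the values of $H$ at all histories that isolate no pair. This determines $j_0$ for every pair, and also $\tau_{j_0}$ when $j_0$ is finite.

From stage $j_0$ on, all histories of $(x^\alpha,y^\beta)$ isolate $(\alpha,\beta)$, and they have different lengths. Hence the later seeds of this pair are independent and uniform, and Lemma \ref{settle} shows that it is bad with conditional probability at most $2^{-t}$. For different pairs, these events depend on disjoint sets of values of $H$, so they are conditionally independent. By Hoeffding's inequality, the fraction of bad pairs exceeds $2^{1-t}$ with probability at most
\[
\exp(-2\cdot4^{-t}N^2)=e^{-4dN}.
\]
There are $4^{dN}$ choices of the two lists, and $\sum_{t\ge1}4^{dN_t}e^{-4dN_t}<1$. A union bound completes the proof.
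\end{proof}

\subsection{The protocols}

Fix $H$ as in Lemma \ref{hash}, and let $f$ be the resulting completion. Given $\mu$, $\nu$ and $0<\epsilon\le1/4$, put $t=\lceil\log_2(1/\epsilon)\rceil+1$. It suffices to find a protocol of cost $C\gamma^{-2}d^{2/3}t$ and error at most $2^{1-t}$. If $t>L$, Alice sends $x$ and Bob announces $f(x,y)$, at cost $d+1\le2d^{2/3}t$. We therefore assume that $t\le L$.

The protocol has two built-in reference lists of $N_t-1$ vectors, one for each player and both known to both. It has three phases.
\begin{enumerate}
\item Alice computes the history stage by stage and sends each seed to Bob. If some vector in Bob's reference list agrees with $y$ on all coordinates revealed up to and including this stage, he replies with its index. Otherwise he says so and sends the values of $y$ needed at this stage, and the phase ends. Call this stage $j_B$.
\item The players start again from the empty history with their roles exchanged. Call the stage at which this phase ends $j_A$.
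\item One of the players now knows $\tau_{j_0}$, where $j_0=\max\{j_A,j_B\}$. This player runs $t$ further stages, sending the seeds and receiving the required values in full, and announces $f_{j_0+t}$.
\end{enumerate}
If stage $L$ is completed in any phase, the player who computes the history knows both inputs, announces $f(x,y)$, and the protocol stops.

There are $\cO(L)$ seeds and indices, each of $\cO(L)$ bits. Values are sent in full at no more than $t+2$ stages, with at most $k+\lceil d/L\rceil$ bits each time. The cost is thus at most $C\gamma^{-2}d^{2/3}t$.

It remains to choose the reference lists. Draw $x^1,\dots,x^N$ from $\mu$ and $y^1,\dots,y^N$ from $\nu$ independently, where $N=N_t$. For each $(\alpha,\beta)$, run the protocol on $(x^\alpha,y^\beta)$, using the other $N-1$ entries of each list as the reference lists. If the third phase is reached, then $\max\{j_A,j_B\}=j_0(\alpha,\beta)$. Hence this run errs only if $(\alpha,\beta)$ is bad, and at most a $2^{1-t}$ fraction of the $N^2$ runs err. Every run has the same distribution, namely random reference lists and an independent input from $\mu\times\nu$. The expected error over the choice of the reference lists is therefore at most $2^{1-t}\le\epsilon$, and some choice attains this bound. This proves the theorem.

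\section{Proof of Lemma \ref{coupling}}\label{sec:coupling}

We use the following consequence of the majorizing measure theorem \citep{talagrand1987}; see \citet[Section 8.6]{vershynin2018}.

\begin{lemma}\label{Talagrand}
There is an absolute constant $C_0$ such that, for every $n$, every $1$-sub-Gaussian vector $W$ in $\bR^n$ and every finite set $\cT\subseteq\bR^n$,
\[
\bE\max_{h\in\cT}\ip{h}{W}\le C_0\,\bE\max_{h\in\cT}\ip{h}{G},
\]
where $G$ is a standard Gaussian vector in $\bR^n$.
\end{lemma}

The tensorization step below follows \citet{vanhandel2025}, who attributes it to J.~Liu.

\begin{proof}[Proof of Lemma \ref{coupling}]
By scaling we may take $\kappa=1$. Let $X$ take the values $x_1,\dots,x_r$ with probabilities $p_1,\dots,p_r>0$, and define
\[
\cK=\Big\{\big(\bE[G\psi_i(G)]\big)_{i\le r}:\ \psi_i\ge0,\ \sum_i\psi_i=1,\ \bE\psi_i(G)=p_i\Big\}.
\]
This set is convex, and it is compact by weak compactness in $L^2$. It suffices to show that $(p_ix_i/C_0)_{i\le r}\in\cK$, since we can then draw $G$ and set $X=x_i$ with probability $\psi_i(G)$.

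Fix vectors $v_1,\dots,v_r$. For a square-integrable random vector $U$, let $V(U)$ be the supremum of $\bE\ip{v_I}{U}$ over all couplings of $U$ with an index $I$ of law $(p_i)$. The support function of $\cK$ at $(v_i)_{i\le r}$ is $V(G)$, and $\sum_ip_i\ip{v_i}{x_i}\le V(X)$. By the separation theorem, we only need to prove that $V(X)\le C_0V(G)$.

For each $n$, take a sequence $(v_{i_1},\dots,v_{i_n})$ in which the frequency of each index $i$ tends to $p_i$ as $n\to\infty$. Let $\cT_n$ be the set of its rearrangements, and let $U_1,\dots,U_n$ be independent copies of $U$. By Birkhoff's theorem,
\[
\frac1n\max_{h\in\cT_n}\sum_{l=1}^n\ip{h_l}{U_l}
\]
is the largest expected inner product over all couplings of the two empirical measures. This value is half the sum of their second moments minus half their squared $2$-Wasserstein distance. The empirical measures converge to the laws of $v_I$ and $U$ in that distance, in mean square. Hence the expectation of the value tends to $V(U)$. The concatenation of $n$ independent copies of $X$ is again $1$-sub-Gaussian. Applying Lemma \ref{Talagrand} to it and to $\cT_n$, dividing by $n$ and letting $n\to\infty$, we obtain $V(X)\le C_0V(G)$.
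\end{proof}

\end{document}
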